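# Convex Discrete Optimization via Simulation with an Additive and Near-optimal Cost of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of an $\epsilon$-optimal decision, with probability at least $1-\delta$, for an $L^\natural$-convex objective on a subset of $\{1,\dots,N\}^d$ that is evaluated by simulation. We give a gradient-based algorithm whose simulation cost has leading term $(d^{5/2}+d^2\log(1/\delta))\,\sigma^2/\epsilon^2$, where $\sigma$ is the noise level, up to logarithmic factors that do not involve $\delta$. The cost of confidence is thus added to the cost of the search instead of multiplying it. A lower bound shows that this term is optimal up to logarithmic factors when $N$ and $\log(1/\delta)$ are at least $\sqrt d$. The algorithm works on every $L^\natural$-convex feasible set and simulates only feasible decisions. It also tolerates a simulation bias of nearly $\epsilon/d$, which is essentially the largest possible.

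**Key words:** discrete optimization via simulation, discrete convex functions, simulation costs, probability of good selection, simulation bias

## 1. Introduction

Staffing, inventory and bike-sharing problems ask for integer decisions whose performance is known only through simulation. In many such models the expected performance is $L^\natural$-convex, possibly after a linear change of variables (Murota 2003). This structure allows a good decision to be found after simulating a tiny part of the decision space.

Zhang, Zheng and Lavaei (2020a) quantified the saving under the *probability of good selection* (PGS) guarantee. Their Theorem 4 states that, on $\{1,\dots,N\}^d$ and with Lipschitz constant $L$,
$$O\left[\frac{d^2N^2}{\epsilon^2}\log\frac1\delta+\frac{d^3N^2}{\epsilon^2}\log\frac{d^2N}{\epsilon^3}+\frac{d^3N^2L^2}{\epsilon^2}\right]\tag{1}$$
replications suffice. Their lower bound is of order $d\epsilon^{-2}\log(1/\delta)$, and they ask for matching bounds.

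Later methods for general convex functions have a smaller exponent of $d$ at fixed confidence. The best of them reaches confidence $1-\delta$ by repeating the whole search, which multiplies its cost by $\log(1/\delta)$. The coefficient of $\log(1/\delta)$ then grows faster in $d$ than it does in (1). This paper improves the search cost and the coefficient of $\log(1/\delta)$ in a single bound that holds for every $\delta$.

### 1.1. Main Results and Contributions

Table 1 compares the bounds. Theorem 1 gives the complete statement, including the dependence on the range of the objective.

**Table 1.** Simulation costs in units of $\epsilon^{-2}$, for constant noise level and range and small $\epsilon$. Logarithmic factors independent of $\delta$ are omitted.

| | Source | Cost |
|---|---|---|
| Upper bound | Zhang et al. (2020a) | $d^3N^2+d^2N^2\log(1/\delta)$ |
| Upper bound | Obozov et al. (2026) | $d^{2+1/\sqrt2}\log(1/\delta)$ |
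| Upper bound | **Theorem 1** | $d^{5/2}+d^2\log(1/\delta)$ |
| Lower bound | Zhang et al. (2020a) | $d\log(1/\delta)$ |
| Lower bound | Theorem 2 | $d\min\{N^2,d\}\log(1/\delta)$ |

The main contribution is the additive form of Theorem 1. A failure probability of $e^{-\sqrt d}$ costs about $d^{5/2}/\epsilon^2$ replications, and this is optimal for $N\ge\sqrt d$. Repeating any fixed-confidence method of cost $d^{5/2}/\epsilon^2$ would take $d^3/\epsilon^2$ replications to reach the same guarantee. Theorem 3 shows that the bound is unchanged under a nearly maximal simulation bias.

Two limitations remain. For fixed $\delta$, the upper and lower bounds differ by a factor $\sqrt d$ even when $N$ is large. The logarithmic factor also has a high degree, so the parameter values below are not meant for practical use.

### 1.2. Literature Review

For $N=2$ the problem is noisy submodular minimization. The error bounds of Ito (2019) place its cost between $d^2/\epsilon^2$ and $d^3/\epsilon^2$. For general $N$, Zhang, Zheng and Lavaei (2020b) give cutting-plane algorithms that depend only logarithmically on $L$, but are cubic in $d$ and quadratic in $N$.

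Algorithms for continuous convex functions apply to the convex extension of the objective. Online Newton methods need about $d^3/\epsilon^2$ evaluations (Fokkema et al. 2024, Bakhtiari et al. 2026). The closest result is that of Obozov et al. (2026), who obtain the exponent $2+1/\sqrt2$ on every convex body. They reach $5/2$ when a suitable level set has polynomially many facets, which need not hold for $L^\natural$-convex functions. Rajaraman and Han (2026) prove a lower bound of $d^{5/2}/\epsilon^2$ for general convex functions, but their result does not cover the $L^\natural$-convex class.

Our proofs combine several known ideas:

- Gaussian gradient estimators (Nesterov and Spokoiny 2017) and the hyperbolic entropy mirror map (Ghai et al. 2020).
- Gaussian comparison by interpolation (Slepian 1962).
- Sparse covers by ball growing (Awerbuch and Peleg 1990), and their maintenance under increasing distances (Chuzhoy 2021, Bernstein et al. 2021). We compare the resulting norms through a pointwise inequality of the type introduced by Hajłasz (1996).
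- The noisy power method (Hardt and Price 2014), which motivates our expansion step.
- Hiding a random partition inside a submodular function (Svitkina and Fleischer 2011), which we use for the lower bounds.

### 1.3. Notation

Let $[N]=\{1,\dots,N\}$, $n=d+1$ and $V=\{0,1,\dots,d\}$. Every $x\in\mathbb R^d$ is given the extra coordinate $x_0=0$. We write $\mathbf 1$ for the all-ones vector and $t_+=\max\{t,0\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

## 2. Model and Framework

We minimize $f$ over a known set $\mathcal X\subset[N]^d$, where $N\ge2$. The optimal value is $f^*$.

**Assumption 1.** A replication at $x\in\mathcal X$ returns $f(x)+\xi$. Given the past and $x$, the noise $\xi$ is centered and sub-Gaussian with known parameter $\sigma^2$.

**Assumption 2.** The set $\mathcal X$ and the function $f$ are $L^\natural$-convex. That is, for $x,y\in\mathcal X$, the points $\lceil(x+y)/2\rceil$ and $\lfloor(x+y)/2\rfloor$ lie in $\mathcal X$, and their values sum to at most $f(x)+f(y)$.

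**Assumption 3.** A number $B\ge\max f-\min f$ is known.

In the setting of (1) one may take $B=LN$. We assume $\epsilon\le B$, since otherwise every decision is good.

### 2.1. Simulation Costs

An algorithm has the $(\epsilon,\delta)$-PGS guarantee if, in every model satisfying Assumptions 1–3, its output $\hat x$ satisfies $f(\hat x)\le f^*+\epsilon$ with probability at least $1-\delta$. The least worst-case expected number of replications among such algorithms is denoted by $T(\epsilon,\delta,\mathcal{MC})$.

### 2.2. Discrete Convex Functions and Their Extension

We use the following facts (Murota 2003, Chapters 5 and 7).

- The hull $Q=\operatorname{conv}\mathcal X$ is described by constraints $x_i-x_j\le c_{ij}$, with distinct $i,j\in V$ and integer $c_{ij}$. Moreover, $\mathcal X=Q\cap\mathbb Z^d$.
- For $U$ uniform on $[0,1)$ and $x\in Q$, the point $\lfloor x+U\mathbf 1\rfloor$ lies in $\mathcal X$ and takes at most $n$ values. The function $\tilde f(x)=\mathbb Ef(\lfloor x+U\mathbf 1\rfloor)$ is the convex, piecewise Lovász extension of $f$.
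- With $\tilde f=+\infty$ outside $Q$, the map $(s,x)\mapsto\tilde f(x-s\mathbf 1)$ is submodular.

If some $x_i-x_j$ is constant on $\mathcal X$, one coordinate can be eliminated. We therefore assume that $Q$ has nonempty interior. Let $x^{\rm c}$ be the average of $n$ affinely independent points of $\mathcal X$. By integrality, it has slack at least $1/n$ in every constraint.

For the analysis, define on $\mathbb R^d$
$$\varphi(x)=\min_{y\in Q}\{\tilde f(y)-f^*+B\|x-y\|_1\}.$$

**Lemma 1.** *The function $\varphi$ is nonnegative, convex and $B$-Lipschitz in the $\ell_1$-norm, and it equals $\tilde f-f^*$ on $Q$. If $Z,Z'$ are centered Gaussian vectors with $\operatorname{Var}(Z_i-Z_j)\le\operatorname{Var}(Z_i'-Z_j')$ for all $i,j\in V$, then $\mathbb E\varphi(x+Z)\le\mathbb E\varphi(x+Z')$ for every $x$.*

*Proof.* See EC.1.

## 3. Simulation-optimization Algorithm and Expected Simulation Cost

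Large Gaussian perturbations give accurate gradient estimates, but they can also change the objective too much. By Lemma 1, this change is controlled by the variances of the coordinate differences. The algorithm learns safe variances from its own iterates and never estimates a Hessian.

Let $C_0$ be a sufficiently large absolute constant, and set
$$\ell=\left\lceil C_0\log\frac{2dN(\sigma+B)}{\epsilon}\right\rceil,\qquad W=\frac{n^2\sigma^2}{\epsilon^2}+\min\left\{\frac{n^2B^2}{\epsilon^2},\frac{n^{5/2}B}{\epsilon}\right\}.$$
The remaining parameters are
$$h_0=\frac{\epsilon}{10nB},\qquad\gamma=\ell^{-11},\qquad\beta=\ell^{-16},\qquad R=\ell^{24}n,$$
$$r=\lceil\ell^{28}\sqrt n+200\log(1/\delta)\rceil,\qquad m=\lceil\ell^{82}W\rceil,\qquad M=\ell rm.$$

The algorithm runs in *epochs*. An epoch has $\ell$ *phases*, a phase has $r$ *rounds*, and a round has $m$ iterations. An epoch receives a number $\Delta\in[\epsilon/2,B]$ and an *anchor* in $Q$ whose slacks are all at least $h_0$. Within the epoch we translate coordinates so that the anchor is $0$. Rounding to $\mathcal X$ always uses the original coordinates.

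Given iterates $x^0,\dots,x^{t-1}\in Q$ with $t\le M$, define a point and a metric on $V$ by
$$\bar x^t=\frac1M\sum_{s<t}x^s,\qquad\rho_t(i,j)=h_0+\frac1M\sum_{s<t}|x^s_i-x^s_j|\quad(i\ne j).$$
The metric is nondecreasing in $t$ and is at most $3N$.

We represent this metric by a weighted graph. The *scales* are the numbers $h=2^kh_0\le6N$ with integer $k\ge0$, and there are at most $\ell$ of them. An *edge* is a triple $e=(h,i,j)$ with $i<j$ in $V$. Put $D_ex=(x_i-x_j)/h$, and regard $D_e$ also as a vector. For weights $\kappa_{t,e}\ge0$, define
$$\|x\|_t^2=x^\top\Lambda_tx=\sum_e\kappa_{t,e}(D_ex)^2,\qquad\bar\kappa_{s,e}=\kappa_{s,e}+\sum_{s\le t<M}|\kappa_{t+1,e}-\kappa_{t,e}|.$$
An edge is *live* at time $t$ if $\kappa_{t,e}>0$.

**Lemma 2.** *There is a deterministic rule that computes $\kappa_t$ from $x^0,\dots,x^{t-1}$ and has the following properties for all $s\le t\le M$ and $x\in\mathbb R^d$.*

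*(i) If $e=(h,i,j)$ is live at time $t$, then it is live at time $s$, and $\rho_t(i,j)\le10\ell^2h$.*

*(ii) $\sum_{e\ni i}\bar\kappa_{s,e}\le\ell^4$ for every $i\in V$.*

*(iii) $|x_i-x_j|\le4\rho_t(i,j)\|x\|_t$. In particular, $\Lambda_t$ is positive definite.*

*(iv) $\|x\|_t\le\ell^5\|x\|_s$ and $\sum_e\bar\kappa_{s,e}|D_ex|\le\ell^7\sqrt n\,\|x\|_s$.*

*Proof.* The rule is constructed in EC.2.1.

A draw $G\sim\mathcal N(0,\Lambda_t^{-1})$ is *regular* if $|G_i-G_j|\le\ell\rho_t(i,j)/10$ for all $i,j$. A regular draw satisfies $|D_eG|\le\ell^3$ on live edges. The smoothed objective is
$$\phi_t(v)=\mathbb E_G\,\varphi\big((1-\gamma)v+\gamma\bar x^t/4+\beta G\big).$$

**Lemma 3.** *If $v\in Q$ and $G$ is regular, then $(1-\gamma)v+\gamma\bar x^t/4\pm\beta G\in Q$. If $\varphi(0)\le\Delta$, then for every $w$,*
$$\phi_t(w)\le\varphi(w)+\gamma\Big(\frac1M\sum_{s<t}\varphi(x^s)+3\Delta\Big).$$

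*Proof.* See EC.2.2.

Algorithm 1 performs mirror descent with one dual variable $y_e$ per live edge. The mirror map is built from $\psi(t)=\int_0^t\operatorname{arsinh}(s)\,ds$, and the search region is $\mathcal K_t=\{v\in Q:\|v\|_t\le R\}$.

The first $\ell-1$ phases are *expansion phases*. Each of their rounds pushes the dual variables away from a randomly perturbed reference. This enlarges the metric until a minimizer lies in the search region. The last phase then optimizes.

---

**Algorithm 1.** One epoch

**Input:** the anchor and $\Delta$. Set $\eta=n/(m\Delta)$. For $t=0,\dots,M-1$:

1. If $t$ starts a phase, reset $y^t=0$. Use $\lambda=\ell/m$ in expansion phases. Use $\lambda=0$ and $\zeta=0$ in the last phase.
2. If $t$ starts a round of an expansion phase, draw $G'\sim\mathcal N(0,\Lambda_t^{-1})$. Set $\zeta_e=y^t_e-\ell^{-3}D_eG'$ if $G'$ is regular, and $\zeta=y^t$ otherwise.
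3. Compute
$$v^t=\arg\min_{v\in\mathcal K_t}\sum_e\kappa_{t,e}[\psi(D_ev)-y^t_eD_ev],\qquad x^t=(1-\gamma)v^t+\gamma\bar x^t/4.$$
4. Draw $G^t\sim\mathcal N(0,\Lambda_t^{-1})$ and a uniform $U$. If $G^t$ is regular, simulate once at each of $\lfloor x^t\pm\beta G^t+U\mathbf 1\rfloor$, obtaining $F^\pm$, and put $F_t=(F^+-F^-)/2$. Set $F_t=0$ if $G^t$ is not regular or if $|F_t|>\ell(\sigma+B)$.
5. On live edges, set
$$z_e=\operatorname{arsinh}(D_ev^t),\qquad z'_e=z_e-\eta\frac{1-\gamma}{\beta}F_tD_eG^t,\qquad z''_e=z'_e+\lambda(z'_e-\zeta_e).$$
6. Compute $\kappa_{t+1}$. On edges that remain live, set $y^{t+1}_e=z''_e\min\{1,\kappa_{t,e}/\kappa_{t+1,e}\}$.

**Output:** the average of $x^t$ over the last phase.

---

**Algorithm 2.** Selection with the PGS guarantee

1. Set $x=x^{\rm c}$ and $\Delta=B$.
2. While $\Delta>\epsilon/2$, run Algorithm 1 with anchor $x$ to obtain $x'$. Then set $x=(1-nh_0)x'+nh_0x^{\rm c}$ and halve $\Delta$.
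3. Simulate each possible value of $\lfloor x+U\mathbf 1\rfloor$ exactly $1+\lceil128\sigma^2\epsilon^{-2}\log(4n/\delta)\rceil$ times. Return the one with the least sample mean.

---

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $0<\delta<1$. Algorithm 2 simulates only points of $\mathcal X$ and has the $(\epsilon,\delta)$-PGS guarantee. On every sample path its simulation cost, and hence also $T(\epsilon,\delta,\mathcal{MC})$, is*
$$O\left[\ell^{112}\Big(\sqrt d+\log\frac1\delta\Big)\left(\frac{d^2\sigma^2}{\epsilon^2}+\min\Big\{\frac{d^2B^2}{\epsilon^2},\frac{d^{5/2}B}{\epsilon}\Big\}\right)\right].$$
*In particular, if $B=O(\sigma)$ or $\epsilon\le\sigma^2/(B\sqrt d)$, then*
$$T(\epsilon,\delta,\mathcal{MC})=O\left[\ell^{112}\,\frac{\sigma^2}{\epsilon^2}\Big(d^{5/2}+d^2\log\frac1\delta\Big)\right].\tag{2}$$

*Proof.* See EC.2.3.

For constant $\sigma$ and $L$, the choice $B=LN$ shows that Theorem 1 is never worse than (1), apart from the power of $\ell$. For small $\epsilon$, the parameters $N$ and $L$ enter only through $\ell$. If an indifference-zone parameter $c$ is known, taking $\epsilon=c/2$ gives the corresponding guarantee of correct selection.

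## 4. Lower Bound on Expected Simulation Cost

To show that the coefficient of $\log(1/\delta)$ in (2) is right, we place the minimizer on a hidden staircase. The coordinates are assigned to its steps at random. Coupling terms between adjacent steps cancel the signal whenever the simulated decision is widely spread. A single replication therefore sees a change in the mean of only about $\epsilon/d$.

**Theorem 2.** *Let $\mathcal X=[N]^d$, let $d$ exceed an absolute constant, and let $B\ge\sqrt d\,\epsilon$ and $\delta\le1/4$. Then*
$$T(\epsilon,\delta,\mathcal{MC})\gtrsim\frac{\sigma^2}{\epsilon^2}\cdot\frac{d\min\{N^2,d\}}{\log^2d}\log\frac1\delta.$$

*Proof.* See EC.3.

Where (2) and Theorem 2 both apply, and $\min\{N,\log(1/\delta)\}\ge\sqrt d$, the simulation cost is therefore $d^2\sigma^2\epsilon^{-2}\log(1/\delta)$ up to a power of $\ell$.

## 5. Simulation-optimization with Biased Outputs

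Initial transients and discretization make simulation outputs biased. We say that the *bias level* is $b$ if each output may contain an additional error of absolute value at most $b$, chosen adaptively. This also covers objectives that are uniformly within $b$ of an $L^\natural$-convex function.

**Theorem 3.** *(i) Theorem 1 remains true at every bias level $b\le\epsilon/(\ell^{41}d)$.*

*(ii) Suppose that the conditions of Theorem 2 hold and $N\ge\sqrt d$. Let $b\ge C\epsilon(\log^2d)/d$ for a suitable absolute constant $C$. Then no algorithm limited to $d^{\log d}$ replications has the $(\epsilon,1/4)$-PGS guarantee, even if $\sigma=0$.*

*Proof.* Part (i) is proved together with Theorem 1 in EC.2.3, and part (ii) in EC.4.

The scale $\epsilon/d$ is familiar from approximately convex optimization (Belloni et al. 2015, Risteski and Li 2016). Obozov et al. (2026) tolerate this bias at cost $d^3/\epsilon^2$, and ask whether a subcubic cost must reduce the tolerance. Theorem 3 shows that it need not for $L^\natural$-convex objectives.

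## 6. Conclusion

For $L^\natural$-convex simulation optimization, confidence has an additive cost of about $d^2\sigma^2/\epsilon^2$ replications per unit of $\log(1/\delta)$. This determines the simulation cost of large-scale problems, up to logarithmic factors, once $\delta\le e^{-\sqrt d}$. We have not shown that the term $d^{5/2}$ is necessary at fixed confidence, and our bounds do not match for $N\ll\sqrt d$.

# Supplementary Material: Proofs

Implicit constants do not depend on $C_0$, so $\ell$ may be assumed to exceed any of them. We call a quantity *negligible* if it is at most $e^{-\ell/10}$ times a fixed polynomial in $n$, $N$, $\ell$ and $(\sigma+B)/\epsilon$. For large $C_0$, each negligible quantity below is smaller than $1/\ell$.

By Lemma 2(iii), a draw $G\sim\mathcal N(0,\Lambda_t^{-1})$ satisfies
$$\operatorname{Var}(G_i-G_j)=\sup_{x\neq0}\frac{(x_i-x_j)^2}{\|x\|_t^2}\le16\rho_t(i,j)^2.\tag{EC.1}$$
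It is therefore irregular with probability at most $e^{-\ell}$.

## EC.1. Proofs in Section 2

*Proof of Lemma 1.* On each linear piece, the partial derivatives of $\tilde f$ are differences of two values of $f$. Hence $\tilde f$ is $B$-Lipschitz on $Q$ in the $\ell_1$-norm, which gives the first assertions.

Next,
$$\varphi(x-s\mathbf 1)=\min_y\{\tilde f(y-s\mathbf 1)-f^*+B\|x-y\|_1\}.$$
The expression in braces is submodular in $(s,x,y)$, and partial minimization preserves submodularity. So the left side is submodular in $(s,x)$.

Mollification preserves this property and converges uniformly, so we may assume that $\varphi$ is smooth with bounded second derivatives. Submodularity then says that $\nabla^2\varphi$ has nonpositive off-diagonal entries and nonnegative row sums. Equivalently,
$$v^\top\nabla^2\varphi(x)v=\sum_{0\le i<j\le d}w_{ij}(x)(v_i-v_j)^2,\qquad w_{ij}(x)\ge0.$$
Take $Z,Z'$ independent and put $Z^\tau=\sqrt{1-\tau}Z+\sqrt\tau Z'$. Gaussian integration by parts gives
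$$\frac d{d\tau}\mathbb E\varphi(x+Z^\tau)=\frac12\sum_{i<j}\mathbb E[w_{ij}(x+Z^\tau)]\big[\operatorname{Var}(Z'_i-Z'_j)-\operatorname{Var}(Z_i-Z_j)\big]\ge0.\qquad\square$$

## EC.2. Proofs in Section 3

### EC.2.1. Proof of Lemma 2

**The rule.** For each scale $h$ we maintain a list of subsets of $V$, initially consisting of $V$ alone. The *load* of $i$ is $\mu_i=\sum_{C\ni i}(1+\log_2|C|)$, summed over the list. Put $\pi(A)=\sum_{i\in A}e^{\mu_i/\ell}$. We maintain the invariant $\pi(V)\le en$, which holds initially.

At time $t$, repeat the following while some listed set $C$ has $\rho_t$-diameter above $10\ell^2h$. Such a set contains two disjoint balls of radius $5\ell^2h$. Let $p$ be the center of the one with fewer points, and put $A_k=\{i\in C:\rho_t(p,i)\le kh\}$. There is a $k<5\ell^2$ with
$$\pi(A_{k+1}\setminus A_k)\le\pi(A_k)/(4\ell),$$
since otherwise $\pi(V)\ge(1+1/(4\ell))^{5\ell^2}\ge e^\ell>en$. Replace $C$ by the two sets $A_{k+1}$ and $C\setminus A_k$.

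Because $|A_{k+1}|\le|C|/2$, loads in $A_k$ fall by at least $1$. Loads in $A_{k+1}\setminus A_k$ rise by at most $\ell$, and no other load rises. The change in $\pi(V)$ is at most
$$\pi(A_k)\Big[\frac{e-1}{4\ell}-(1-e^{-1/\ell})\Big]\le0,$$
so the invariant persists. Both new sets are proper subsets of $C$, so the splitting terminates. We then set
$$\kappa_{t,(h,i,j)}=\sum_{C\ni i,j}\frac1{|C|},$$
summing over the list of scale $h$.

**Property (i).** New sets are subsets of old ones, and all diameters are at most $10\ell^2h$.

**Property (ii).** The invariant gives $\mu_i\le\ell\log(en)\le\ell^2$. So $i$ lies in at most $\ell^2$ sets of each scale. A split never removes $i$ from both pieces. The sets that ever contain $i$ thus form at most $\ell^2$ decreasing chains, with a new chain starting whenever $i$ enters both pieces.

The weights at $i$ are the off-diagonal entries of the sum of the uniform distributions on its current sets. Starting a chain changes this sum by $1$ in $\ell_1$-norm. Replacing $C$ by $C'\subset C$ changes it by $2(1-|C'|/|C|)\le2\log(|C|/|C'|)$. A chain therefore contributes at most $1+2\log n\le\ell$ in total. Sum over chains and scales, and use $\bar\kappa_{s,e}\le\bar\kappa_{0,e}$.

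**Property (iii).** By the triangle inequality, a split keeps any two points at distance at most $h$ together in one piece. Distances only increase, so a pair with $\rho_t(i,j)\le h$ shares a set $C$ at time $t$.

Choose a scale $h\in[\rho_t(i,j),2\rho_t(i,j))$, and let $\alpha_i^2=\sum_{e\ni i}\kappa_{t,e}(D_ex)^2$. By the Cauchy–Schwarz inequality,
$$|x_i-x_j|\le\frac1{|C|}\sum_{k\in C}(|x_i-x_k|+|x_j-x_k|)\le h(\alpha_i+\alpha_j)\le2\rho_t(i,j)(\alpha_i+\alpha_j).\tag{EC.2}$$
Now use $\alpha_i\le\|x\|_t$.

**Property (iv).** Apply (EC.2) at time $s$. If $\bar\kappa_{s,e}>0$, then $e$ is live at time $s$, so $|D_ex|\le20\ell^2(\alpha_i+\alpha_j)$. Since $\sum_i\alpha_i^2=2\|x\|_s^2$, property (ii) gives
$$\sum_e\bar\kappa_{s,e}(D_ex)^2\le1600\ell^8\|x\|_s^2\le\ell^{10}\|x\|_s^2.$$
The first claim follows from $\kappa_{t,e}\le\bar\kappa_{s,e}$. The second follows from Cauchy–Schwarz and $\sum_e\bar\kappa_{s,e}\le n\ell^4$. $\square$

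### EC.2.2. Proof of Lemma 3

Let the random point $X$ equal each $x^s$, $s<t$, with probability $1/M$, and equal $0$ with the remaining probability. Then $\mathbb EX=\bar x^t$ and $\rho_t(i,j)=h_0+\mathbb E|X_i-X_j|$.

**Feasibility.** Let $\operatorname{sl}(\cdot)$ be the slack in the constraint on $x_i-x_j$. We have $|X_i-X_j|\le\operatorname{sl}(X)+\operatorname{sl}(0)$ and $\operatorname{sl}(0)\ge h_0$. Hence
$$\rho_t(i,j)\le\operatorname{sl}(\bar x^t)+2\operatorname{sl}(0)\le4\operatorname{sl}(\bar x^t/4).$$
The point $(1-\gamma)v+\gamma\bar x^t/4$ thus has slack at least $\gamma\rho_t(i,j)/4$. For regular $G$, this exceeds $\beta|G_i-G_j|$.

**Representing the metric by few points.** For each $k\in[\ell]$, take $\ell$ independent copies of
$$Y=2^{-k}\sum_{q=1}^{2^k}\chi_qX^q,$$
where the $X^q$ are copies of $X$ and the $\chi_q$ are fair bits, all independent. Call the resulting points $Y^1,\dots,Y^{\ell^2}\in Q$. With $A_t=M^{-1}\sum_{s<t}\varphi(x^s)$, convexity gives $\mathbb E\varphi(Y^a)\le A_t+\Delta$. Also $\mathbb EY^a=\bar x^t/2$.

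Fix a pair with $\mu:=\mathbb E|X_i-X_j|\ge h_0$. Let $\omega$ be the nonincreasing rearrangement of $|X_i-X_j|$ on $(0,1)$. Then
$$\mu\le2N2^{-\ell}+\sum_{k=1}^{\ell}2^{-k}\omega(2^{-k}),$$
and the first term is at most $\mu/2$. So for some $k$,
$$\mathbb P\big(|X_i-X_j|\ge2^k\mu/(2\ell)\big)\ge2^{-k}.$$

For this $k$, one of the $2^k$ samples is that large with probability at least $1-1/e$. Flipping its bit changes $Y_i-Y_j$ by at least $\mu/(2\ell)$. Thus $|Y_i-Y_j|\ge\mu/(4\ell)\ge\rho_t(i,j)/(8\ell)$ with probability at least $0.3$. Outside an event of probability at most $n^2e^{-\ell/3}$, every such pair is separated this much by some $Y^a$.

**Comparison.** With independent standard Gaussians $g_a\in\mathbb R$ and $g'\in\mathbb R^d$, put
$$c=\frac1{2\ell^2}\sum_aY^a,\qquad Z=\frac1{2\ell^3}\sum_ag_aY^a+h_0g'.$$
Condition on points $Y^a$ outside the exceptional event. Then $Z_i-Z_j$ has standard deviation at least $\rho_t(i,j)/(16\ell^4)$ for every pair. For pairs with $\mu<h_0$, this comes from the term $h_0g'$. By (EC.1), Lemma 1 applies to $\ell^{-5}G$ and $Z$.

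If all $|g_a|\le\ell$, then $c+Z-h_0g'$ is a combination of the $Y^a$ with coefficients in $[0,\ell^{-2}]$. In that case
$$\varphi(c+Z)\le\ell^{-2}\sum_a\varphi(Y^a)+\varphi(0)+Bh_0\|g'\|_1.$$
By the Lipschitz bound and Cauchy–Schwarz, the exceptional events contribute a negligible multiple of $\Delta$ to the expectations. Since $\mathbb Ec=\bar x^t/4$ and $Bh_0d\le\Delta/5$, Jensen's inequality yields
$$\mathbb E\varphi(\bar x^t/4+\ell^{-5}G)\le\mathbb E\varphi(c+\ell^{-5}G)\le A_t+3\Delta.$$
The lemma follows from convexity and $\beta=\gamma\ell^{-5}$. $\square$

### EC.2.3. Proof of Theorems 1 and 3(i)

We allow a bias level $b\le\epsilon/(\ell^{41}d)$ and fix an epoch. Each $x^t$ is a convex combination of $v^t$, earlier iterates and $0$, so it lies in $Q$. By Lemma 3, every simulated decision is feasible.

Let $\mathbb E_t$ denote expectation given everything before Step 4 of iteration $t$. A sequence is *predictable* if its $t$-th term is determined at that moment. Define
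$$\hat g^t=\frac{1-\gamma}\beta F_t\Lambda_tG^t,\qquad p^t=\sum_e\kappa_{t,e}(y^t_e-z'_e)D_e,$$
$$a_t=\eta\ell^{19}|F_t|,\qquad S_t=\sum_e\kappa_{t,e}(1+|D_ev^t|),\qquad\mathcal E_t=\sum_e\kappa_{t,e}(\cosh y^t_e-1).$$
At the last iteration of a round or phase, quantities indexed by $t+1$ are taken before any reset of $y$ or $\zeta$.

The vector $p^t-\eta\hat g^t=\sum_e\kappa_{t,e}(y^t_e-z_e)D_e$ is the negative gradient at $v^t$ of the objective in Step 3. Optimality of $v^t$ therefore gives
$$\langle p^t,v^t-w\rangle\ge\eta\langle\hat g^t,v^t-w\rangle\qquad(w\in\mathcal K_t).\tag{EC.3}$$

Since $B\ge\epsilon$, we have $W\ge n^2(\sigma+B)/(2\epsilon)$. It follows that
$$\eta(\sigma+B)\le4\ell^{-82}/n,\qquad|z'_e-z_e|\le a_t\le4\ell^{-62}/n.\tag{EC.4}$$
Also $|z_e|\le\operatorname{arsinh}(2N/h_0)\le\ell$ and $8\lambda\ell\le1$. Induction on $t$ then gives
$$|y^t_e|,\ |z''_e|\le2\ell,\qquad|\zeta_e|\le2\ell+1,\qquad|z'_e-\zeta_e|\le4\ell.\tag{EC.5}$$

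We first prove estimates that hold on every sample path.

**Lemma EC.1.** *We have $S_t\le2\ell^{26}n^{3/2}$, $\ \sum_{t<M}S_t\le\ell^7nM$, and*
$$\langle p^t,v^t\rangle\le\mathcal E_t-\mathcal E_{t+1}+(2a_t^2+8\lambda\ell)S_t.$$

*Proof.* The first bound follows from Lemma 2(ii), Cauchy–Schwarz and $\|v^t\|_t\le R$.

Let $t_e<M$ be the last iteration at which $e$ is live. By Lemma 2(i) and the definition of $\rho_t$, we have $\sum_{t<t_e}|D_ex^t|\le10\ell^2M$. For the same reason $|D_e\bar x^t|\le10\ell^2$ while $e$ is live, so $|D_ev^t|\le2|D_ex^t|+10\ell^2$. At time $t_e$, Lemma 2(iii) gives $|D_ev^{t_e}|\le40\ell^2R\le\ell^2M$. Hence
$$\sum_{t\le t_e}(1+|D_ev^t|)\le32\ell^2M.$$
Multiplying by $\bar\kappa_{0,e}$ and summing over $e$ proves the second bound.

The function $\cosh-1$ is convex and vanishes at $0$. Step 6 therefore gives $\mathcal E_{t+1}\le\sum_e\kappa_{t,e}(\cosh z''_e-1)$. Since $|z''_e-z_e|\le a_t+4\lambda\ell\le1$,
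$$\cosh z''_e\le\cosh z_e+(z''_e-z_e)\sinh z_e+(2a_t^2+4\lambda\ell)\cosh z_e.$$
By convexity, $\cosh y^t_e\ge\cosh z_e+(y^t_e-z_e)\sinh z_e$. Subtract, and use $\sinh z_e=D_ev^t$ and $\cosh z_e\le1+|D_ev^t|$, to obtain
$$\mathcal E_{t+1}-\mathcal E_t\le\sum_e\kappa_{t,e}(z''_e-y^t_e)D_ev^t+(2a_t^2+4\lambda\ell)S_t.$$
By (EC.5), the sum on the right is at most $-\langle p^t,v^t\rangle+4\lambda\ell S_t$. $\square$

The next inequality fails with probability exponentially small in the number of rounds. This is why the cost of confidence is additive. For a phase $I$, note that $\eta|I|\Delta=nr$.

**Lemma EC.2.** *Let $I$ be a phase and let $w^t\in\mathcal K_t$ be predictable. With probability at least $1-e^{-r}$,*
$$0.99\,\eta\sum_{t\in I}\phi_t(v^t)+\sum_{t\in I}\langle p^t,w^t\rangle\le\eta\sum_{t\in I}\phi_t(w^t)+\frac{nr}{50}+8\ell^{10}nr.\tag{EC.6}$$
*In the last phase, the term $8\ell^{10}nr$ can be omitted.*

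*Proof.* Put $o^t=v^t-w^t$, so that $\|o^t\|_t\le2R$. Write $\phi_t$ for $\phi_t(v^t)$, and let
$$Z_t=2a_t^2S_t-\eta\langle\hat g^t,o^t\rangle.$$
The energy $\mathcal E$ is nonnegative and starts each phase at $0$. Hence (EC.3) and Lemma EC.1 give
$$\sum_{t\in I}\langle p^t,w^t\rangle\le\sum_{t\in I}Z_t+8\lambda\ell\sum_{t\in I}S_t.\tag{EC.7}$$
Since $\sum_{t\in I}S_t\le\ell^8n|I|$, the last term is at most $8\ell^{10}nr$. It vanishes in the last phase.

*Increments.* We have $\eta|\langle\hat g^t,o^t\rangle|\le a_t\sum_e\kappa_{t,e}|D_eo^t|\le2a_t\ell^2\sqrt nR$. By (EC.4), both summands of $Z_t$ are at most $\nu/2$ in absolute value, where $\nu=n/100$.

*Mean.* Differentiating the Gaussian density and using symmetry gives
$$\nabla\phi_t(v^t)=\frac{1-\gamma}{2\beta}\,\mathbb E_t\big[(\varphi(x^t+\beta G^t)-\varphi(x^t-\beta G^t))\Lambda_tG^t\big].$$
This differs from $\mathbb E_t\hat g^t$ only through the bias and the two truncations in Step 4.

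The variable $\langle\Lambda_tG^t,o^t\rangle$ is centered Gaussian with standard deviation at most $2R$. So the bias changes $\mathbb E_t\langle\hat g^t,o^t\rangle$ by at most $2Rb/\beta\lesssim\Delta/\ell$. The truncations have probability at most $2e^{-\ell}$. By Cauchy–Schwarz, they change it by a negligible multiple of $\Delta$. Convexity now gives
$$\mathbb E_t\langle\hat g^t,o^t\rangle\ge\phi_t-\phi_t(w^t)-O(\Delta/\ell).$$

*Second moments.* At each simulated point, $f-f^*$ lies in $[0,B]$, and its expectation over the regular event is at most $\phi_t$. Hence $\mathbb E_tF_t^2\lesssim\sigma^2+b^2+\min\{B^2,B\phi_t\}$. Whichever term attains the minimum in $W$, this implies
$$\eta\,\mathbb E_tF_t^2\lesssim\ell^{-82}\big(\Delta/n+\phi_t/n^{3/2}\big).$$
Using the first bound of Lemma EC.1, we obtain
$$\mathbb E_t[a_t^2S_t]\lesssim\eta\big(\ell^{-44}\Delta S_t/n+\ell^{-18}\phi_t\big).$$

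For the other summand, split according to whether $\langle\Lambda_tG^t,o^t\rangle^2\le4\ell R^2$. The Gaussian tail and (EC.4) make the contribution of the complementary event a negligible multiple of $\eta\Delta$. Thus
$$\frac{\eta^2}\nu\mathbb E_t\langle\hat g^t,o^t\rangle^2\lesssim\ell^{81}n\eta^2\,\mathbb E_tF_t^2+\frac{\eta\Delta}\ell\lesssim\frac\eta\ell(\Delta+\phi_t).$$
Also $(2a_t^2S_t)^2/\nu\le2a_t^2S_t$. Summing these estimates over $I$ gives
$$\sum_{t\in I}\Big(\mathbb E_tZ_t+\frac{\mathbb E_tZ_t^2}\nu\Big)\le\eta\sum_{t\in I}\big(\phi_t(w^t)-0.99\,\phi_t\big)+\frac{nr}{100}.$$

*Concentration.* We have $e^x\le1+x+x^2$ for $|x|\le1$. The products of the factors $\exp(Z_t/\nu-\mathbb E_tZ_t/\nu-\mathbb E_tZ_t^2/\nu^2)$ therefore form a supermartingale. By Markov's inequality, with probability at least $1-e^{-r}$, the sum $\sum_IZ_t$ exceeds the left side of the last display by at most $\nu r=nr/100$. Substitute this into (EC.7). $\square$

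**Lemma EC.3.** *If $\varphi(0)\le\Delta$, then Algorithm 1 returns $x'$ with $\varphi(x')\le\Delta/4$, except with probability $3\ell e^{-r/200}$.*

*Proof.* We apply Lemma EC.2 twice per phase and Hoeffding's inequality once per expansion phase. We work on the event where all these bounds hold.

**Step 1: the smoothing error is small.** Let $A=M^{-1}\sum_{t<M}\phi_t(v^t)$. By Jensen's inequality, $\varphi(x^t)\le\phi_t(v^t)$. Lemma 3 thus gives $\phi_t(w)\le\varphi(w)+\gamma(A+3\Delta)$.

Apply (EC.6) with $w^t=0$, sum over the phases, and divide by $\eta M=\ell nr/\Delta$. This gives
$$0.99A\le\Delta+\gamma(A+3\Delta)+\Delta/50+8\ell^{10}\Delta.$$
Hence $A+3\Delta\le9\ell^{10}\Delta$, and
$$\phi_t(w)\le\varphi(w)+\Delta/10\qquad\text{for all }t\text{ and }w.\tag{EC.8}$$

**Step 2: the dual variables along a minimizer.** Fix a minimizer $u$, and let $R_0=\ell^{19}n$. For a phase $I$ starting at time $s$, put
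$$w=\frac{R_0}{\max\{R_0,\|u\|_s\}}\,u.$$
By Lemma 2(iv), the segment $[0,w]$ lies in $\mathcal K_t$ for all $t\ge s$, on every sample path. By convexity, $\varphi\le\Delta$ on this segment.

Within a round, define $Y_t=\sum_e\kappa_{t,e}(y^t_e-\zeta_e)D_ew$. Steps 5 and 6 give
$$Y_{t+1}=(1+\lambda)\big(Y_t-\langle p^t,w\rangle\big)+\varepsilon_t,\tag{EC.9}$$
where
$$\varepsilon_t=\sum_e\big[(\min\{\kappa_{t,e},\kappa_{t+1,e}\}-\kappa_{t,e})z''_e-(\kappa_{t+1,e}-\kappa_{t,e})\zeta_e\big]D_ew.$$
Set $H=5\ell^{27}n^{3/2}$. By (EC.5), Lemma 2(iv) and the choice of $r$,
$$|Y_t|\le H,\qquad\sum_{t\in I}|\varepsilon_t|\le H,\qquad H\le nr/20.\tag{EC.10}$$

**Step 3: expansion phases shrink the norm of $u$.** Let $I$ be an expansion phase, and let $s'$ be the start of the next phase. For $t$ in a round starting at $t_0$, put
$$\omega_t=(1+\lambda)^{t_0-t}\ \text{ if }Y_{t_0}>0,\qquad\omega_t=0\ \text{ otherwise}.$$
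These weights are predictable and lie in $[0,1]$.

Solve (EC.9) for $Y_{t_0}$ in each round, and use $(1+\lambda)^m\ge2^\ell$. Summing over the rounds gives
$$\sum_{\rm rounds}(Y_{t_0})_+\le\sum_{t\in I}\langle p^t,\omega_tw\rangle+H+r2^{-\ell}H\le9\ell^{10}nr.$$
The second inequality uses (EC.6) with $w^t=\omega_tw$, together with (EC.8), (EC.10) and $2^{-\ell}H\le1$.

If $G'$ is regular, then $Y_{t_0}=\ell^{-3}\langle\Lambda_{t_0}G',w\rangle$. Given the past, the inner product has law $\mathcal N(0,\|w\|_{t_0}^2)$. So, with conditional probability at least $0.15$,
$$Y_{t_0}\ge\ell^{-3}\|w\|_{t_0}\ge\ell^{-8}\|w\|_{s'}.$$
By the martingale form of Hoeffding's inequality, this occurs in at least $r/10$ rounds, except with probability $e^{-r/200}$. Therefore $\|w\|_{s'}\le90\ell^{18}n\le R_0/2$. In terms of $u$,
$$\|u\|_{s'}\le\tfrac12\max\{R_0,\|u\|_s\}.$$
Initially $\|u\|_0\le2\ell^2\sqrt nN/h_0\le2^{\ell-1}$. At the start of the last phase we thus have $\|u\|_s\le R_0$, so $w=u$.

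**Step 4: the last phase.** Here $\lambda=0$, $\zeta=0$ and $Y_s=0$. Summing (EC.9) and using (EC.10) gives $\sum_I\langle p^t,w\rangle\ge-2H\ge-nr/10$.

Apply (EC.6) with $w^t=w$. Since $w=u$, (EC.8) gives $\phi_t(w)\le\Delta/10$. Hence
$$\frac{0.99}{|I|}\sum_{t\in I}\phi_t(v^t)\le\Big(\frac1{10}+\frac1{10}+\frac1{50}\Big)\Delta.$$
By convexity, $\varphi(x')\le\Delta/4$. $\square$

*Proof of Theorems 1 and 3(i).* Mixing $x'$ with $x^{\rm c}$ makes every slack at least $h_0$. It increases $\varphi$ by at most $nh_0B=\epsilon/10\le\Delta/5$. A successful epoch therefore produces a valid anchor with $\varphi\le\Delta/2$.

There are at most $\ell$ epochs, and $3\ell^2e^{-r/200}\le\delta/2$. With probability at least $1-\delta/2$, the final point satisfies $\tilde f(x)\le f^*+\epsilon/2$. One of its at most $n$ roundings then has value at most $f^*+\epsilon/2$.

With probability at least $1-\delta/2$, all sample means in Step 3 of Algorithm 2 have error at most $\epsilon/8+b\le\epsilon/4$. The returned decision is then $\epsilon$-optimal.

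The epochs use at most $2\ell M=2\ell^2rm\lesssim\ell^{112}(\sqrt d+\log(1/\delta))W$ replications. This bound also covers the final selection. $\square$

## EC.3. Proofs in Section 4

**Construction.** Let $a\in\{\log d,\log^2d\}$ and $D=16\sqrt{da}$. Take $d$ large enough that $D\le d/200$, and put
$$k=\min\{N,\lfloor d/(24D)\rfloor\}\ge2,\qquad\tau=\frac{2\epsilon}{D(k-1)}.$$
Draw independent labels $J_1,\dots,J_d$. Each is $1$ with probability $1/3$, is $k$ with probability $1/3$, and is otherwise uniform on $[k]$.

Let $H(t)=t^2/2$ for $|t|\le2$, and $H(t)=2|t|-2$ otherwise. For $y\in\mathbb R^d$ and $c\in\mathbb R^k$, with the conventions $c_0=c_1$ and $c_{k+1}=c_k$, define
$$\Psi_J(y,c)=\sum_{i=1}^d\big[H(y_i-c_{J_i})+(y_i-c_{J_i+1}-1)_++(c_{J_i-1}-y_i-1)_+\big]-D(c_1-c_k).$$

Let $g_J(y)$ be the minimum of $\Psi_J(y,c)$ subject to $c_1\ge\dots\ge c_k\ge c_1-k$. Let $g_0(y)$ be the minimum subject to $c_1=\dots=c_k$. Then $g_0$ does not depend on $J$, and we have $g_0\ge0$ and $g_0\ge g_J\ge-Dk$.

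With $q=\lfloor(N-1)/(k-1)\rfloor$, set
$$f_J(x)=\tau g_J\big((x-\mathbf 1)/q\big),\qquad f_0(x)=\tau g_0\big((x-\mathbf 1)/q\big),\qquad x\in[N]^d.$$

**Lemma EC.4.** *The functions $f_0$ and $f_J$ are $L^\natural$-convex with range at most $\sqrt d\,\epsilon$, and $\min f_J\le-2\epsilon$. For each fixed $x$, with probability at least $1-e^{-50a}$ over $J$,*
$$0\le f_0(x)-f_J(x)\le96\tau D^2/d<\epsilon.\tag{EC.11}$$
*On this event, $x$ is not $\epsilon$-optimal for $f_J$.*

*Proof.* Every term and every constraint is a convex function of a difference of two variables. Such functions are submodular and invariant under a common shift of all variables. Partial minimization preserves both properties. So $f_0$ and $f_J$ are restrictions of $L$-convex functions to a box, and hence are $L^\natural$-convex.

The arguments $y$ lie in $[0,2k]^d$, where $g_0\le3dk$. The range is therefore at most $4dk\tau\le\sqrt d\,\epsilon$. The feasible choice $y_i=k-J_i$, $c_j=k-j$ gives $\min f_J\le-\tau D(k-1)=-2\epsilon$.

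Fix $y$. Let $c^*$ be an optimal common value for $g_0(y)$, and put $t_i=y_i-c^*$. By optimality, there are subgradients $\alpha_i$ and $\alpha'_i$ of $(\cdot-1)_+$, at $t_i$ and $-t_i$ respectively, such that the numbers
$$\theta_i=H'(t_i)+\alpha_i-\alpha'_i\in[-3,3]$$
sum to zero. None of these quantities depends on $J$.

For feasible $c$, let $s_j=c_j-c_{j+1}\ge0$. Linearize every term of $\Psi_J$ at $c^*\mathbf 1$, keeping the remainders $P_i\ge0$ of the $H$-terms. Summation by parts gives
$$\Psi_J(y,c)\ge g_0(y)+\sum_{j<k}s_j(A_j-\Gamma_j-D)+\sum_iP_i,$$
where
$$\Gamma_j=\sum_{i:J_i\le j}\theta_i,\qquad A_j=\sum_{i:J_i=j}\alpha_i+\sum_{i:J_i=j+1}\alpha'_i\ge0.$$
If $|t_i|\le1$, then $P_i\ge\frac12\min\{|c_{J_i}-c^*|^2,|c_{J_i}-c^*|\}$. Each $\Gamma_j$ is centered, so Hoeffding's inequality gives $\Gamma_j\le D$ except with probability $e^{-56a}$. Assume this holds for all $j$.

*Case I: at least $d/2$ indices have $|t_i|>1$.* Each of them contributes $1$ to $A_j$ with probability at least $1/(3k)$. By Chernoff's bound, $A_j\ge d/(12k)\ge2D$, except with probability $e^{-d/(48k)}\le e^{-56a}$. If this holds for all $j$, then $g_J(y)=g_0(y)$.

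*Case II: at least $d/2$ indices have $|t_i|\le1$.* Except with probability $2e^{-d/48}$, each of the labels $1$ and $k$ is carried by at least $d/12$ of them. Put $s=c_1-c_k$. One of $|c_1-c^*|$ and $|c_k-c^*|$ is at least $s/2$. Hence
$$\Psi_J(y,c)-g_0(y)\ge-2Ds+\frac d{96}\min\{s^2,2s\}\ge-\frac{96D^2}d.$$

In either case the failure probability is at most $2de^{-56a}\le e^{-50a}$. The strict inequality in (EC.11) follows from $D\le d/200$. On that event, $f_J(x)>-\epsilon\ge\min f_J+\epsilon$. $\square$

*Proof of Theorem 2.* Take $a=\log d$ and $\mathcal N(0,\sigma^2)$ noise. Consider an algorithm with the PGS guarantee and finite worst-case expected cost. Let $N_x$ count its replications at $x$, and let $\mathcal B_J$ be the event that its output is not $\epsilon$-optimal for $f_J$.

For Gaussian noise and an almost surely finite stopping time, Lemma 1 of Kaufmann et al. (2016) states that
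$$\sum_x\mathbb E_0[N_x]\frac{(f_0(x)-f_J(x))^2}{2\sigma^2}\ge\operatorname{kl}\big(\mathbb P_0(\mathcal B_J),\mathbb P_J(\mathcal B_J)\big),$$
where $\operatorname{kl}$ is the binary relative entropy. Since $\mathbb P_J(\mathcal B_J)\le\delta$, the right side is at least $\mathbb P_0(\mathcal B_J)\log(1/\delta)-\log2$.

Now average over $J$. The run under $f_0$ is independent of $J$, so Lemma EC.4 shows that the average of $\mathbb P_0(\mathcal B_J)$ is at least $0.9$. The averaged right side is thus at least $0.4\log(1/\delta)$.

For every $x$, the same lemma bounds the average of $(f_0(x)-f_J(x))^2$ by
$$\tau^2\big[(96D^2/d)^2+(4dk)^2e^{-50a}\big]\lesssim\frac{\epsilon^2a}{dk^2}.$$
Hence $\sum_x\mathbb E_0[N_x]\gtrsim\sigma^2dk^2\log(1/\delta)/(a\epsilon^2)$. Finally, $k^2\gtrsim\min\{N^2,d\}/a$. $\square$

## EC.4. Proofs in Section 5

*Proof of Theorem 3(ii).* Use the construction of EC.3 with $a=\log^2d$. Since $N\ge\sqrt d$, we have $k-1\ge d/(48D)$. For a suitable $C$, this gives $96\tau D^2/d\le C\epsilon a/d\le b$.

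For the objective $f_J$, let the simulator return $f_0(x)$ whenever $|f_0(x)-f_J(x)|\le b$, and $f_J(x)$ otherwise. Its bias level is $b$.

Run the algorithm on exact values of $f_0$. Its at most $e^a=d^{\log d}$ simulated decisions and its output are independent of $J$. With probability at least $1-(e^a+1)e^{-50a}>1/2$, all of them satisfy (EC.11). On this event, the run with the biased simulator for $f_J$ is identical, and its output is not $\epsilon$-optimal. For some $J$, the failure probability therefore exceeds $1/2$. $\square$
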